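# Time to False Punishment: The Optimal Lifetime of Cooperation in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted repeated games in which a cooperative action profile is enforced by a statistical test. Capitaine et al. (2026) gave one test that rarely punishes compliant players, and another that is approximately subgame perfect but punishes them almost surely. We ask how long such a false punishment can be postponed. Write the discount factor as $\beta=e^{-1/n}$. For every nontrivial tolerance $\varepsilon$, the answer is governed by an explicit exponent $\Lambda(\varepsilon)$. Under any finite public monitoring, every $\varepsilon$-subgame-perfect public profile abandons cooperation almost surely, after at most $e^{n\Lambda(\varepsilon)+o(n)}$ rounds on average. A test built from restarted e-processes attains this exponent, using only the compliant signal distribution and the target lifetime. If Nash equilibrium suffices, a variant deters all adaptive deviations with the optimal Type I error $e^{-n\Lambda(\varepsilon)+o(n)}$. Finally, when actions are observed, the longest expected lifetime of an $\varepsilon$-subgame-perfect test-then-punish profile is $(C+o(1))\,n\,e^{n\Lambda(\varepsilon)}$, with $C$ explicit for any number of players. The constructions that are perfect at every history use public randomization.

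## 1 Introduction

Many long-run agreements are enforced by statistics. An auditor or a trading partner sees noisy evidence, and ends the relationship when that evidence becomes too unlikely under compliance. Such a rule can convict the innocent, and parties who intend to comply will want to know when to expect this.

Capitaine, Scheid, Boursier, Durmus and Jordan (2026) model these rules as *test-then-punish* strategies and analyze two tests. Their anytime test keeps the probability of a false punishment, the Type I error, small. It is shown to give an approximate Nash equilibrium against stationary deviations. Their batch test resists all deviations and is approximately subgame perfect at most histories, but it punishes compliant players with probability one.

They interpret this contrast as a trade-off between statistical and strategic guarantees. The evidence, however, consists of two particular tests. This suggests a first question: *must subgame perfection lead to a false punishment, and if so, how long can it be postponed?*

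A monitor rarely knows the payoffs or the patience of those being monitored. Our second question is therefore: *does a long-lived test need this knowledge?*

The trade-off turns out to be real for subgame perfection. At each history, a player can try the profitable deviation that leaves the least evidence. Its total relative entropy is about $n\Lambda(\varepsilon)$, where $n$ is the discount horizon. The other players must react to it, and compliant play imitates it with probability about $e^{-n\Lambda(\varepsilon)}$. Nash equilibrium requires this risk to be run once, whereas subgame perfection requires it to be run indefinitely.

The answer to the second question is no, at the exponential scale. A test that limits the total evidence a player can generate is optimal in all games at once. Table 1 compares the resulting guarantees.

| Test | Equilibrium | All deviations | False punishment |
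|---|---|---|---|
| Anytime (Capitaine et al.) | Nash | not shown | small probability |
| Batch (Capitaine et al.) | perfect at most histories | yes | certain |
| Restarted anytime (Section 4) | Nash | yes | probability $e^{-n\Lambda+o(n)}$ |
| Hard CUSUM (Section 4) | perfect at most histories | yes | after $e^{n\Lambda+o(n)}$ rounds |
| Soft CUSUM (Section 4) | perfect at all histories | yes | after $e^{n\Lambda+o(n)}$ rounds |
| Account test (Section 5) | perfect at all histories | yes | after $(C+o(1))ne^{n\Lambda}$ rounds on average |

*Table 1: Guarantees of the tests. All equilibria are approximate.*

The contributions are as follows.

1. **Limits on the lifetime.** We prove the trade-off for all public strategies, and bound both the lifetime and the Type I error (Theorem 1).
2. **Universal tests.** We match both bounds at the exponential scale with tests that ignore the payoffs and the discount factor (Theorem 2).
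3. **Exact asymptotics.** With observed actions, we determine the optimal lifetime up to a factor $1+o(1)$, together with its limiting distribution (Theorem 3).

### Related work

Statistical enforcement goes back to Rubinstein (1979) and Radner (1981), who deter arbitrary deviations without discounting, and to the review strategies of Radner (1985). Punishments on the equilibrium path are central in Green and Porter (1984). Hörner and Takahashi (2016) and Sugaya and Wolitzky (2025) study how fast equilibrium payoffs approach efficiency. We study how long a given action profile can be maintained, on a time scale that discounted payoffs barely register. If actions are observed and only payoffs matter, the deterministic sequences of Fudenberg and Maskin (1991) avoid testing altogether.

In change detection, the expected lifetime is called the average run length. The cumulative sum (CUSUM) statistic is due to Page (1954), and its asymptotic optimality to Lorden (1971). Our change-of-measure argument follows Lai (1998). The hard CUSUM test below is the e-CUSUM of Shin, Ramdas and Rinaldo (2023) applied to batch e-values, and its universality is in the spirit of Hoeffding (1965). Kazari, Kanellopoulos and Dán (2025) show that a generalized CUSUM is asymptotically optimal against an attacker who corrupts a correlated equilibrium. Gauthier, Bach and Jordan (2026) bound the time that e-processes need to detect strategic deviations. Our constraint is different: compliance must be nearly optimal for discounting players after every history.

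The accounts of Section 5 are promised utilities with random termination, as in DeMarzo and Fishman (2007). In that section the exponent is the integral of a local adjustment coefficient, a form known from ruin theory (Asmussen and Nielsen, 1995). The prefactor involves the overshoot constant of sequential analysis (Siegmund, 1985). To our knowledge, the optimal lifetime under an equilibrium constraint has not been determined before, even at the exponential scale.

### Organization

Section 2 defines the model and the exponent. Section 3 gives the limits on the lifetime, Section 4 the universal tests, and Section 5 the exact asymptotics. All proofs are in the appendices.

## 2 Setting and the Lifetime Exponent

**Notations.** We write $\Delta(\mathcal X)$ for the distributions on a finite set $\mathcal X$, $\mathrm{KL}$ for relative entropy, and $x_\pm=\max(\pm x,0)$.

### 2.1 Framework

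Each player $i\in[N]$ has a finite action set $\mathcal A^i$ and a payoff function $u^i$ with values in $[0,1]$. In round $t\ge0$, the players choose an action profile $A_t$. They then observe a signal $y_t\sim\pi(\cdot\mid A_t)$ from a finite set, followed by an independent uniform random variable. These observations form the public history $h_{t+1}$. A public strategy is a measurable map from public histories to mixed actions.

We say that *actions are observed* if $y_t=A_t$. Apart from the public randomization, this is the model of Capitaine et al. (2026).

The discount factor is $\beta=e^{-1/n}$, and we call $n>0$ the *horizon*. The continuation payoff at $h_t$ is the conditional expectation of $(1-\beta)\sum_{j\ge0}\beta^ju^i(A_{t+j})$.

**Definition 1.** Given a public strategy profile, a history is *$\varepsilon$-good* if no player can raise their continuation payoff there by more than $\varepsilon$. The profile is

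- an *$\varepsilon$-NE* if the empty history is $\varepsilon$-good;
- an *$(\varepsilon,\delta)$-HP-SPNE* if, for each $t$, the history $h_t$ is $\varepsilon$-good with probability at least $1-\delta$;
- an *$\varepsilon$-SPNE* if every history is $\varepsilon$-good.

The second notion is the high-probability perfection of Capitaine et al. (2026). The third is the contemporaneous perfection of Mailath, Postlewaite and Samuelson (2005).

Fix a cooperative profile $w$ of independent mixed actions, with payoffs $v^i=u^i(w)$ and signal law $p=\pi(\cdot\mid w)$. Let $K$ be the size of the support of $p$, and $\underline p$ its smallest positive mass. Fix also a stage Nash equilibrium $b$ such that $g^i=v^i-u^i(b)\ge0$ for all $i$.

**Definition 2.** The *lifetime* $\tau$ of a public profile is the first round in which it prescribes something other than $w$. A *test-then-punish profile* prescribes $w$ before a public stopping time $\tau\ge1$, and $b$ from then on.

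We write $\mathbb P$ and $\mathbb E$ for the law and expectation when $w$ is played in every round. This law agrees with that of the profile up to $\tau$, so the Type I error is $\mathbb P(\tau<\infty)$. A history $h_t$ is *cooperative* if $\tau>t$. At such a history, a test-then-punish profile pays player $i$
$$v^i-g^i\,\mathbb E[\beta^{\tau-t}\mid h_t].\tag{1}$$

### 2.2 The lifetime exponent

A mixed action $\alpha\in\Delta(\mathcal A^i)$ has a *gain* and an *evidence cost*,
$$d^i(\alpha)=u^i(\alpha,w^{-i})-v^i,\qquad I^i(\alpha)=\mathrm{KL}\big(\pi(\cdot\mid\alpha,w^{-i})\,\|\,p\big).$$
For $\theta,\lambda\ge0$, set
$$\psi^i(\theta)=\max_\alpha\{\theta d^i(\alpha)-I^i(\alpha)\},\qquad \Psi^i(\lambda)=\int_0^\lambda\frac{\psi^i(\theta)}\theta\,d\theta .$$
The *lifetime exponent* is
$$\Lambda(\varepsilon)=\min_i\Lambda^i(\varepsilon),\qquad\text{where}\quad \Lambda^i(x)=\sup_{\lambda\ge0}\{\lambda x-\Psi^i(\lambda)\}.$$

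Let $\underline d^i$ be the largest gain among actions with $I^i=0$, and $\bar d^i$ the largest gain among actions with $I^i<\infty$.

**Lemma 1.** *On $(\underline d^i,\bar d^i)$, the function $\Lambda^i$ is positive, finite and continuous, and the supremum defining $\Lambda^i(x)$ is attained at some $\lambda>0$ with $\psi^i(\lambda)=\lambda x$. If $x\ge\bar d^i$ and $x>\underline d^i$, then $\Lambda^i(x)=\infty$.*

Throughout, we fix $\varepsilon$ with
$$\max_i\underline d^i<\varepsilon<\max_i\bar d^i,$$
so that $0<\Lambda(\varepsilon)<\infty$. This is the range in which statistics matters. Below it, an invisible deviation gains more than $\varepsilon$ per round. Above it, every action that gains this much risks producing a signal that is impossible under compliance.

When actions are observed, $\underline d^i=0$ and $\psi^i(\theta)=\log\mathbb Ee^{\theta\xi^i}$, where $\xi^i=d^i(A^i)$ with $A^i\sim w^i$. Writing $\sigma_i^2=\operatorname{Var}\xi^i$, we then have $\Lambda(\varepsilon)\sim\varepsilon^2/\max_i\sigma_i^2$ as $\varepsilon\to0$.

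## 3 Limits on the Lifetime via Change of Measure

The first result makes no assumption about play after $\tau$. It therefore also covers temporary punishments, player-specific punishments and rewards.

**Theorem 1.** *For each $n>0$ there are an integer $W_n\ge1$ and a number $\rho_n\in(0,1)$ such that the following hold for all public profiles.*

*(i) Every $\varepsilon$-NE satisfies $\mathbb P(\tau<\infty)\ge\rho_n$.*

*(ii) Every $(\varepsilon,\delta)$-HP-SPNE satisfies $\mathbb P(\tau>kW_n)\le\delta+(1-\delta)(1-\rho_n)^k$ for all $k\ge0$.*

*As $n\to\infty$, one can take $W_n\le n^2$ and $\rho_n\ge e^{-n\Lambda(\varepsilon)-o(n)}$.*

Letting $k\to\infty$ gives the trade-off at every discount factor:
$$\text{Type I error}+\delta\ \ge\ 1 .$$
Thus high-probability perfection is incompatible with a small Type I error. Taking $\delta=0$ shows that every $\varepsilon$-SPNE has $\mathbb E\tau\le W_n/\rho_n\le e^{n\Lambda(\varepsilon)+o(n)}$.

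The deviation behind the sharp bound is not stationary. In its $j$-th round it maximizes $\lambda\beta^jd^i-I^i$, so it cheats most at the start and then fades. The tests of the next section are designed to follow such a moving alternative.

## 4 Optimal Exponents via Restarted E-processes

Fix a *budget* $B\ge1$ and divide time into batches of length $L=\lceil B^{1/3}\rceil$. In each batch, we restart the plug-in e-process used by Capitaine et al. (2026). If batch $k$ has signals $z_0,\dots,z_{L-1}$ in the support of $p$, its *evidence* is
$$\ell_k=\sum_{j=0}^{L-1}\log\frac{\hat p_j(z_j)}{p(z_j)},\qquad \hat p_j(z)=\frac{1+\#\{l<j:z_l=z\}}{K+j}.$$

We ask a test to limit the evidence that can accumulate without a rejection. Given a cooperative history $h_t$, number from $0$ the batches that start at or after round $t$. Let $\chi_k$ indicate that the test has not rejected before batch $k$ starts.

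**Condition 1** (Evidence budget at $h_t$). The test rejects immediately after a signal outside the support of $p$, and otherwise only at the end of a batch. Under every unilateral deviation from $h_t$ on, and for every $\bar k$, the expectation of $\sum_{k<\bar k}\chi_{k+1}\ell_k$ is at most $B+B^{2/3}$.

This condition does not mention payoffs, but it bounds the payoff of every deviation.

**Proposition 1.** *Let $0<r<\Lambda(\varepsilon)$. There exist $\varepsilon'<\varepsilon$ and $B_0$ with the following property. If $B\ge B_0$, $n\ge B/r$ and Condition 1 holds at $h_t$, then no deviation gives a player $i$ a continuation payoff above $v^i+\varepsilon'$.*

### 4.1 Testing via CUSUM statistics

Define a capped CUSUM statistic and its overflow by $Z_0=0$ and
$$Z_{k+1}=\min\{B,(Z_k+\ell_k)_+\},\qquad O_k=(Z_k+\ell_k-B)_+ .$$
We consider three tests. Each rejects immediately after a signal outside the support of $p$. In addition, at the end of batch $k$:

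- the *restarted anytime test* rejects if $\ell_0+\dots+\ell_k\ge B$;
- the *hard CUSUM test* rejects if $O_k>0$;
- the *soft CUSUM test* rejects with probability $\min\{1,B^{-2/3}O_k\}$.

Only the last test uses public randomization. Near a hard threshold, a false alarm can be likely, and a player may gain a lot by deviating to avert it. Under the soft rule, an imminent false alarm is unlikely at every history.

**Theorem 2.** *The restarted anytime test has $\mathbb P(\tau<\infty)\le e^{-B}$. Both CUSUM tests have $\mathbb P(\tau\le t)\le te^{-B}$, and hence $\mathbb E\tau\ge e^B/2$.*

*Moreover, let $0<r<\Lambda(\varepsilon)$ and $\delta\in(0,1)$. For all large $B$ and every horizon*
$$B/r\le n\le e^B,\tag{2}$$
*each of the three profiles pays every player $i$ at least $v^i-\delta$, and*

*(i) the restarted anytime profile is an $\varepsilon$-NE;*

*(ii) the hard CUSUM profile is an $(\varepsilon,\delta)$-HP-SPNE;*

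*(iii) the soft CUSUM profile is an $\varepsilon$-SPNE.*

Taking $B=rn$, letting $r\uparrow\Lambda(\varepsilon)$ and comparing with Theorem 1 identifies both exponents.

**Corollary 1.** *Over all public profiles, and also over test-then-punish profiles,*
$$\lim_{n\to\infty}\frac1n\log\sup_{\varepsilon\text{-SPNE}}\mathbb E\tau\;=\;\Lambda(\varepsilon)\;=\;-\lim_{n\to\infty}\frac1n\log\inf_{\varepsilon\text{-NE}}\mathbb P(\tau<\infty).$$

A monitor who wants a lifetime of $e^B$ therefore needs to know only $p$. In every game, the same test works down to the horizon $(1+o(1))B/\Lambda(\varepsilon)$, the shortest that Theorem 1 allows.

For comparison, the error bound of Capitaine et al. (2026, Theorem 4 and Proposition 3) requires a threshold $O(\varepsilon)$ and batches of length $O(\varepsilon n)$. It certifies an exponent of order at most $\varepsilon^3$, while the optimal exponent in their model has order $\varepsilon^2$.

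Some upper limit on patience, as in (2) and in their Corollary 3, is needed for any fixed test. Suppose that a test-then-punish profile is an $\varepsilon$-SPNE at horizon $n$, and let $\eta>0$. At a horizon $n'\ge e^{n(\Lambda(\varepsilon)+\eta)}$, it pays at most $u^i(b)+\mathbb E\tau/n'=u^i(b)+o(1)$.

## 5 Exact Lifetime Under Observed Actions via Credit Accounts

We now remove the factor $e^{o(n)}$. Assume that actions are observed and that $g^i>0$ for all $i$. Let $T_n$ be the supremum of $\mathbb E\tau$ over the test-then-punish profiles that are $\varepsilon$-SPNE.

Call player $i$ *tempted* if $\sigma_i>0$. For such a player and $0<x<\bar d^i$, let $\theta_i(x)$ be the positive root $\theta$ of $\mathbb Ee^{\theta(\xi^i-x)}=1$. It is the inverse function of $(\Psi^i)'$, so
$$\Lambda^i(x)=\int_0^x\theta_i(u)\,du .$$

Let $\mathcal I=\{i:\Lambda^i(\varepsilon)=\Lambda(\varepsilon)\}$. For $i\in\mathcal I$, consider the random walk started at $0$ with steps distributed as $\varepsilon-\xi^i$. Let $\Omega_i(y)\ge0$ be its overshoot when it first enters $[y,\infty)$, and define
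$$\nu_i=\lim_{Y\to\infty}\frac1Y\int_0^Y\mathbb E\,e^{-\theta_i(\varepsilon)\Omega_i(y)}\,dy\in(0,1].$$
Appendix D shows that this limit exists.

**Theorem 3.** *As $n\to\infty$,*
$$T_n=(1+o(1))\,\frac{n\,e^{n\Lambda(\varepsilon)}}{\sum_{i\in\mathcal I}C_i},\qquad\text{where}\quad C_i=\frac{\varepsilon\,\nu_i\,\sigma_i}{g^i}\sqrt{\frac{\theta_i'(\varepsilon)}2}.$$
*Along any sequence of test-then-punish $\varepsilon$-SPNE with $\mathbb E\tau/T_n\to1$, the ratio $\tau/T_n$ converges in law to a standard exponential variable.*

Patience and tolerance enter the exponent. The severity of the punishment enters only the constant: doubling every $g^i$ doubles the lifetime. The false-alarm rates of the players in $\mathcal I$ add up, so no joint test can make one alarm serve as the deterrent for several of them.

### 5.1 The account test

The optimal test gives each tempted player an account, which bounds what that player can still earn above $v^i$. Put $m=\beta/(1-\beta)$ and set $\varepsilon_i=\varepsilon$ for $i\in\mathcal I$. For each other tempted player, choose $\varepsilon_i<\min(\varepsilon,\bar d^i)$ with $\Lambda^i(\varepsilon_i)>\Lambda(\varepsilon)$. This is possible by Lemma 1 and the lower semicontinuity of $\Lambda^i$. Finally, choose $x_0>0$ so small that
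$$\max_j\Lambda^j(x_0)<\min_i\Lambda^i(\varepsilon_i/2),\tag{3}$$
where $i$ and $j$ range over the tempted players.

The accounts start at $X^i_0=\varepsilon_i-m^{-2}$. An action outside the support of $w$ causes immediate rejection. Otherwise, after round $t$, the test proceeds as follows.

1. It charges each player for their gain and adds interest:
$$\hat X^i_t=\frac{X^i_t-(1-\beta)d^i(A^i_t)}\beta=X_t^i+\frac{X_t^i-d^i(A_t^i)}m .$$
2. It rejects with probability $\kappa_t=\sum_i(\hat X^i_t)_-/g^i$, which is $O(1/m)$.
3. It obtains $X^i_{t+1}$ by clipping $\hat X^i_t$ to $[0,\varepsilon_i-m^{-2}]$. If $X^j_t\le x_0$ for some tempted $j$, it clips to $[0,\varepsilon_i/2]$ instead.

Step 2 settles an overdraft by a small risk of punishment. A nearly empty account lowers everyone's payoff from compliance, and the lower cap in Step 3 leaves room for this loss.

**Proposition 2.** *For large $n$, the account test defines an $\varepsilon$-SPNE, and*
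$$\mathbb E\tau\ge(1-o(1))\,\frac{ne^{n\Lambda(\varepsilon)}}{\sum_{i\in\mathcal I}C_i}.$$

## 6 Conclusion

Approximate subgame perfection rules out control of the Type I error, while robustness to adaptive deviations does not. One exponent gives both the longest lifetime under perfection and the smallest Type I error under Nash equilibrium, and tests that ignore the payoffs attain it. With observed actions, credit accounts attain the optimal lifetime to first order.

Our results hold for fixed $\varepsilon$ as the horizon grows. We have not determined the prefactor under noisy signals, nor the optimal lifetime of an $\varepsilon$-SPNE without public randomization.

## References

- Asmussen, S. and Nielsen, H. M. (1995). Ruin probabilities via local adjustment coefficients. *J. Appl. Probab.* 32.
- Capitaine, A., Scheid, A., Boursier, E., Durmus, A. and Jordan, M. I. (2026). Test-then-punish: a statistical approach to repeated games. arXiv:2603.05619.
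- DeMarzo, P. and Fishman, M. (2007). Optimal long-term financial contracting. *Rev. Financ. Stud.* 20.
- Dupuis, P. and Ellis, R. (1997). *A Weak Convergence Approach to the Theory of Large Deviations.* Wiley.
- Fudenberg, D. and Maskin, E. (1991). On the dispensability of public randomization in discounted repeated games. *J. Econ. Theory* 53.
- Gauthier, E., Bach, F. and Jordan, M. I. (2026). Anytime detection of strategic deviations in multi-agent systems. arXiv:2601.05427.
- Green, E. and Porter, R. (1984). Noncooperative collusion under imperfect price information. *Econometrica* 52.
- Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36.
- Hörner, J. and Takahashi, S. (2016). How fast do equilibrium payoff sets converge in repeated games? *J. Econ. Theory* 165.
- Kazari, K., Kanellopoulos, A. and Dán, G. (2025). Quickest detection of adversarial attacks against correlated equilibria. *AAAI.*
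- Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inf. Theory* 44.
- Lorden, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.* 42.
- Mailath, G., Postlewaite, A. and Samuelson, L. (2005). Contemporaneous perfect epsilon-equilibria. *Games Econ. Behav.* 53.
- Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41.
- Radner, R. (1981). Monitoring cooperative agreements in a repeated principal-agent relationship. *Econometrica* 49.
- Radner, R. (1985). Repeated principal-agent games with discounting. *Econometrica* 53.
- Rubinstein, A. (1979). An optimal conviction policy for offenses that may have been committed by accident. In *Applied Game Theory.* Physica.
- Shin, J., Ramdas, A. and Rinaldo, A. (2023). E-detectors: a nonparametric framework for sequential change detection. arXiv:2203.03532.
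- Siegmund, D. (1985). *Sequential Analysis.* Springer.
- Sugaya, T. and Wolitzky, A. (2025). Nonrecursive dynamic incentives: a rate of convergence approach. *Theor. Econ.* 20.
- Ville, J. (1939). *Étude critique de la notion de collectif.* Gauthier-Villars.

## A Statistical Background

We use two classical facts. *Ville's inequality* (Ville, 1939) states that a nonnegative martingale started at $1$ ever reaches $x>0$ with probability at most $1/x$. The *Donsker–Varadhan formula* (see Dupuis and Ellis, 1997) states that, on a finite set,
$$\mathrm{KL}(q\|p)=\sup\{\mathbb E_qf:\ f\text{ real-valued},\ \mathbb E_pe^f\le1\},\tag{4}$$
including when the left side is infinite.

**Lemma 2.** *Under $\mathbb P$, the variables $e^{\ell_k}$ are i.i.d. with mean one. If the signals of batch $k$ lie in the support of $p$ and have empirical distribution $\bar p$, then*
$$L\,\mathrm{KL}(\bar p\|p)-K\log(L+1)\le\ell_k\le L\log(1/\underline p).$$

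*Proof.* Each factor $\hat p_j(z_j)/p(z_j)$ has conditional mean one and is at most $1/\underline p$. If the signal counts are $L_z$, then
$$\prod_j\hat p_j(z_j)=\binom{L+K-1}{K-1}^{-1}\frac{\prod_zL_z!}{L!}\ge(L+1)^{-K}\prod_z\bar p(z)^{L_z},$$
because a multinomial probability is at most one. Divide by $\prod_zp(z)^{L_z}$ and take logarithms. ∎

## B Proofs of the limits on the lifetime

We drop the player index whenever one player is fixed.

**Proof of Lemma 1.** The set $\{I<\infty\}$ is a face of the simplex, and $I$ is continuous on it. Hence $\psi(\theta)/\theta=\max_\alpha\{d(\alpha)-I(\alpha)/\theta\}$ is continuous and nondecreasing, with limits $\underline d$ at $0$ and $\bar d$ at infinity. We have
$$\lambda x-\Psi(\lambda)=\int_0^\lambda\frac{\theta x-\psi(\theta)}\theta\,d\theta .$$
For $\underline d<x<\bar d$, the integrand decreases from positive to negative values. So the supremum is positive, finite and attained where $\psi(\lambda)=\lambda x$. Continuity follows from convexity.

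If $x\ge\bar d$ and $x>\underline d$, then $\theta x-\psi(\theta)=\min_\alpha\{\theta(x-d(\alpha))+I(\alpha)\}$ is positive and nondecreasing in $\theta>0$. The integral therefore diverges. ∎

**Proof of Theorem 1.** Choose a player attaining $\Lambda(\varepsilon)$. By Lemma 1, $\underline d<\varepsilon<\bar d$ for this player. We show that every $\varepsilon$-good cooperative history satisfies
$$\mathbb P(\tau\le t+W_n\mid h_t)\ge\rho_n.\tag{5}$$
Taking $t=0$ gives (i), the case $\tau=0$ being trivial. In an $(\varepsilon,\delta)$-HP-SPNE, (5) gives $\mathbb P(t<\tau\le t+W_n)\ge\rho_n(\mathbb P(\tau>t)-\delta)$. Part (ii) then follows by induction.

Condition on $h_t$. Fix mixed actions $\alpha_0,\dots,\alpha_{W-1}$ of finite evidence cost, and set
$$D=(1-\beta)\sum_{j<W}\beta^jd(\alpha_j),\qquad E=\{\tau\le t+W\}.$$
Let $\mathbb Q$ be the law of the next $W$ public observations when $(\alpha_j,w^{-i})$ is played in round $t+j$.

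Since payoffs lie in $[0,1]$, playing these actions until $\tau$ earns at least $(1-\beta^W)v+D-\mathbb Q(E)$. Complying earns at most $(1-\beta^W)v+\beta^W+\mathbb P(E)$. As $h_t$ is $\varepsilon$-good,
$$\mathbb P(E)+\mathbb Q(E)\ge D-\beta^W-\varepsilon.\tag{6}$$

*Arbitrary $n$.* Take all $\alpha_j$ equal to one action of finite cost and gain $\bar d$. Choose $W$ so large that the right side of (6) is positive. Since $\mathbb Q(E)\le\underline p^{-W}\mathbb P(E)$, we obtain (5).

*Large $n$.* Fix $x\in(\varepsilon,\bar d)$, then $\lambda>0$ with $\psi(\lambda)=\lambda x$, then $H$ with $2e^{-H}<x-\varepsilon$. Let $\alpha(\theta)$ attain the maximum defining $\psi(\theta)$. Take $W=\lceil Hn\rceil$ and $\alpha_j=\alpha(\lambda\beta^j)$.

The number $d(\alpha(\theta))$ is a subgradient of the convex function $\psi$ at $\theta$. It is therefore monotone in $\theta$ and equal to $\psi'(\theta)$ almost everywhere. Also, $I(\alpha(\theta))=\theta d(\alpha(\theta))-\psi(\theta)$ and $\psi(\theta)\le\theta$. Convergence of Riemann sums gives
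$$D\to\frac{\psi(\lambda)-\psi(\lambda e^{-H})}\lambda\ge x-e^{-H},$$
$$\frac1n\sum_{j<W}I(\alpha_j)\to\int_{\lambda e^{-H}}^\lambda\Big(\psi'(\theta)-\frac{\psi(\theta)}\theta\Big)d\theta\le\psi(\lambda)-\Psi(\lambda)=\Lambda^i(x).$$

Under $\mathbb Q$, the variable $\log(d\mathbb Q/d\mathbb P)$ is a sum of $W$ independent terms, with means $I(\alpha_j)$ and uniformly bounded variances. For any $\eta>0$, Chebyshev's inequality yields
$$\mathbb Q(E)\le e^{n(\Lambda^i(x)+\eta)}\,\mathbb P(E)+o(1).$$
The right side of (6) stays above a positive constant. So $\mathbb P(E)\ge e^{-n(\Lambda^i(x)+2\eta)}$ for large $n$, uniformly over profiles and histories. Letting $x\downarrow\varepsilon$ and $\eta\downarrow0$ slowly enough with $n$ completes the proof. ∎

## C Proofs for the restarted tests

**Proof of Proposition 1.** Fix a player. Define $I_M(\alpha)$ by formula (4) with $q=\pi(\cdot\mid\alpha,w^{-i})$, restricting to $|f|\le M$. Define $\psi_M$ and $\Psi_M$ from $I_M$ as in Section 2.2.

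The functions $I_M$ are continuous, nonnegative and increase to $I$ on a compact set, so $\psi_M\downarrow\psi$. Each $\psi_M$ is convex with $0\le\psi_M(\theta)\le\theta$. Thus it is nondecreasing, and $\Psi_M\downarrow\Psi$ by dominated convergence. Since $r<\Lambda^i(\varepsilon)$, we can fix $\lambda,M,H>0$ with
$$\frac{r+\Psi_M(\lambda)}\lambda+e^{-H}<\varepsilon.\tag{7}$$

Consider any deviation, and let $\mathbb E'$ denote expectation under it given $h_t$. If rejection occurs inside a batch, complete that batch with fictitious rounds of $w$. Let $\bar\alpha_k$ be the conditional expectation of the player's action frequencies in batch $k$, given the play before that batch. The conditional expectation of the signal frequencies is then $\pi(\cdot\mid\bar\alpha_k,w^{-i})$. Put $\bar k=\lceil Hn/L\rceil$.

*Step 1: reduction to batches.* After $\tau$, the player earns at most $u^i(b)\le v$ per round in expectation. The rounds before batch $0$ and the fictitious rounds number at most $L$ each. Replacing the discount weight of a round in batch $k$ by $\beta^{kL}$ changes it by at most $2L\beta^{kL}/n$, and $(1-\beta)L\sum_k\beta^{kL}\le1+L/n$. The batches from $\bar k$ on have total normalized weight at most $e^{-H}$. Since $|d|\le1$, the payoff exceeds $v$ by at most
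$$(1-\beta)L\,\mathbb E'\sum_{k<\bar k}\chi_k\beta^{kL}d(\bar\alpha_k)+e^{-H}+O(L/n).$$

By definition, $\lambda\beta^{kL}d(\bar\alpha_k)\le\psi_M(\lambda\beta^{kL})+I_M(\bar\alpha_k)$. We also have $1-\beta\le1/n$ and, by monotonicity,
$$\frac Ln\sum_{k\ge0}\psi_M(\lambda e^{-kL/n})\le\frac{\lambda L}n+\Psi_M(\lambda).$$
The excess payoff is therefore at most
$$\frac1\lambda\Big(\Psi_M(\lambda)+\frac Ln\,\mathbb E'\sum_{k<\bar k}\chi_kI_M(\bar\alpha_k)\Big)+e^{-H}+O(L/n).\tag{8}$$

*Step 2: the budget.* Choose $f_k$ attaining $I_M(\bar\alpha_k)$, as a measurable function of $\bar\alpha_k$. Then
$$L\,\mathbb E'[\chi_kI_M(\bar\alpha_k)]=\mathbb E'\Big[\chi_k\sum_{j\in\text{batch }k}f_k(y_j)\Big].$$
If $\chi_{k+1}=1$, the inner sum is at most $\ell_k+K\log(L+1)$, by (4) and Lemma 2. At most one batch has $\chi_k=1$ and $\chi_{k+1}=0$, and it contributes at most $ML$. Condition 1 gives
$$\frac Ln\,\mathbb E'\sum_{k<\bar k}\chi_kI_M(\bar\alpha_k)\le\frac{B+B^{2/3}+ML+\bar kK\log(L+1)}n\le r+o(1)$$
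as $B\to\infty$, uniformly in $n\ge B/r$. Since $L/n\to0$ uniformly as well, (7) and (8) prove the claim. ∎

**Proof of Theorem 2.** *False alarms.* The anytime bound follows from Ville's inequality and Lemma 2. If $O_k>0$, then $\ell_j+\dots+\ell_k>B$ for some $j\le k$. Applying Ville's inequality to the batches in reverse order gives
$$\mathbb P(O_k>0)\le e^{-B}.\tag{9}$$
Under $\mathbb P$, both CUSUM tests reject only after an overflow, so $\mathbb P(\tau\le t)\le te^{-B}$. For $n\le e^B$ and every $t$, (9) also gives
$$\mathbb E[\mathbf 1\{\tau>t\}\beta^{\tau-t}]\le\frac{e^{-B}}{1-\beta^L}\le e^{-B}\Big(1+\frac nL\Big)\le\frac2L.\tag{10}$$
Together with (1), these bounds prove the claim on payoffs.

*Condition 1.* The anytime test satisfies it at $t=0$ by definition. For the CUSUM tests, $\ell_k\le Z_{k+1}-Z_k+O_k$. From any cooperative history,
$$\sum_{k<\bar k}\chi_{k+1}\ell_k\le B+\sum_k\chi_{k+1}O_k .$$
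The last sum vanishes for the hard test. For the soft test, Lemma 2 gives $B^{-2/3}O_k\le1$ when $B$ is large, so this number is the conditional probability of rejection. The test rejects at most once, so the last sum has expectation at most $B^{2/3}$ under any deviation.

*Equilibrium.* Histories after rejection are $0$-good. At a cooperative history where Condition 1 holds, Proposition 1 and (1) bound the gain from deviating by
$$\varepsilon'+\mathbb E[\beta^{\tau-t}\mid h_t].$$
For the anytime test at $t=0$, the second term is at most $e^{-B}$. This proves (i). Part (ii) follows from (10) and Markov's inequality.

For (iii), we use the inequality
$$e^{Z_{k+1}}+e^BO_k\le e^{Z_k+\ell_k}+1 .$$
It is immediate when $O_k=0$, and otherwise follows from $1+O_k\le e^{O_k}$. Take expectations and telescope. From any value of $Z$, the expected overflow in $j$ complete batches is at most $1+je^{-B}$. The batch in progress overflows by at most $L\log(1/\underline p)$. Hence, at every cooperative history,
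$$\mathbb P(\tau\le t+j\mid h_t)\le B^{-2/3}\big(L\log(1/\underline p)+1+je^{-B}\big).$$
Average over $j$ with the weights $(1-\beta)\beta^j$, whose mean is at most $n\le e^B$. This gives $\mathbb E[\beta^{\tau-t}\mid h_t]=O(B^{-1/3})$, which proves (iii). ∎

## D Proofs in the observed-action setting

### D.1 Two potential functions

Fix a tempted player and drop the index. In this subsection, $\varepsilon$ denotes any fixed level in $(0,\bar d)$, and $\nu$ is defined at that level. The variable $\xi$ is centered and $|\xi|\le1$.

The function $s\mapsto s^{-1}\log\mathbb Ee^{s\xi}$ extends analytically to $\mathbb R$. Its derivative is positive everywhere and equals $\sigma^2/2$ at $0$. Its inverse $\theta$ is thus analytic on a neighborhood of $[0,\varepsilon]$, with $\theta(0)=0$, $\theta'>0$ and $\theta'(0)=2/\sigma^2$. On this neighborhood we write $\Lambda(x)=\int_0^x\theta$, also for negative $x$.

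Recall that $m=\beta/(1-\beta)$, so $n=m+\frac12+O(1/m)$. Set
$$\hat x=x+\frac{x-\xi}m,\qquad \rho=\frac{\varepsilon\nu}m\sqrt{\frac{\theta'(\varepsilon)}{\theta'(0)}}\;e^{-n\Lambda(\varepsilon)} .$$

**Lemma 3.** *Fix $\eta\in(0,1/4]$. There is $c>0$ such that the following hold for all large $n$.*

*(a) There is a convex nonincreasing function $\Phi:(-\infty,\varepsilon+3/m]\to[0,\infty)$ with $\Phi(-g)\to g$ such that, for $x\in[-g,\varepsilon]$,*
$$(1-m^{-3})\,\mathbb E\,\Phi(\hat x+2m^{-3})\ge(1+cm^{-2})\,\Phi(x)+(1-3\eta)\rho .$$

*(b) There is a function $\bar\Phi:[0,\varepsilon]\to[0,\infty)$ with $\sup\bar\Phi\to0$ and $\bar\Phi(x)=O(e^{-n\Lambda(x)})$ uniformly, such that, for $x\in[0,\varepsilon]$,*
$$\mathbb E\big[\bar\Phi([\hat x])+(1-\eta)\hat x_-\big]\le\bar\Phi(x)+(1+3\eta)\rho-cm^{-2}e^{-n\Lambda(x)} .$$
*Here $[\,\cdot\,]$ denotes clipping to $[0,\varepsilon-m^{-2}]$.*

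*Proof.* Let $\mathcal DF(x)=\mathbb E\int_x^{\hat x}F$. If $\Phi'=-F$, then $\mathbb E\Phi(\hat x)-\Phi(x)=-\mathcal DF(x)$. We build $F$ from an interior term and a boundary term. Below, $c$ denotes positive constants that may depend on $\eta$ but not on $n$.

*Step 1: the interior term.* For $s=\pm\eta$, put
$$G_s(x)=\sqrt{\theta'(x)/\theta'(0)}\;e^{-n\Lambda(x)+sx},\qquad\omega=\frac{\theta''}{2\theta'}-\frac\theta2 .$$
Uniformly for $|u|\le3$ and $x$ in a neighborhood of $[0,\varepsilon]$, Taylor's formula gives
$$\frac{G_s(x+u/m)}{G_s(x)}=e^{-\theta u}\Big(1+\frac{(\omega+s)u-\theta'u^2/2}m+O(m^{-2})\Big),\tag{11}$$
where $\theta,\theta',\omega$ are evaluated at $x$.

Let $z=x-\xi$ and $\mu_j(x)=\mathbb E\int_0^zu^je^{-\theta u}du$. The identity $\mathbb Ee^{-\theta z}=1$ gives $\mu_0=0$. Differentiating it in $x$ gives $\mathbb E[ze^{-\theta z}]=-\theta/\theta'$. Differentiating $\mu_0=0$ gives $\mu_1=1/\theta'$. Differentiating once more gives
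$$\theta'\mu_2=\frac{\theta''}{\theta'^2}-\frac\theta{\theta'}=2\omega\mu_1 .$$
When we integrate (11), only the term in $s$ survives:
$$\mathcal DG_s(x)=\frac{G_s(x)}{m^2}\Big(\frac s{\theta'(x)}+O(1/m)\Big).\tag{12}$$

*Step 2: the boundary term.* Write $\theta_*=\theta(\varepsilon)$ and $R(y)=\mathbb Ee^{-\theta_*\Omega(y)}\le1$ for $y\in\mathbb R$. Then $R(y)=e^{\theta_*y}$ for $y\le0$, and $R(y)=\mathbb ER(y-\varepsilon+\xi)$ for $y>0$. The function $e^{-\theta_*y}R(y)$ is nonincreasing, because the entrance position $y+\Omega(y)$ is nondecreasing.

The Lipschitz function $J(y)=\mathbb E\int_{y-\varepsilon+\xi}^yR$ has derivative zero almost everywhere on $(0,\infty)$, so it is constant on $[0,\infty)$. Averaging over $y\in[0,Y]$ gives $J=\varepsilon Y^{-1}\int_0^YR+O(1/Y)$. Hence $\nu$ exists and $J=\varepsilon\nu$. Since $\Omega(y)\le2$ for $y\ge0$, we have $\nu>0$.

Put $\Gamma(x)=R(m(\varepsilon-x))$. Then $m\mathcal D\Gamma(x)=\mathbb E\int_{y-x+\xi}^yR$ with $y=m(\varepsilon-x)$, so
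$$|m\mathcal D\Gamma(x)-\varepsilon\nu|\le\varepsilon-x\qquad\text{for }x\le\varepsilon.\tag{13}$$
By (11) and the definition of $G_s$, we also have
$$\begin{aligned}G_s(x)&=(1+o(1))\,G_s(\varepsilon)\Gamma(x)&&\text{on }[\varepsilon,\varepsilon+3/m],\\ G_s(\varepsilon)&\le e^{-c\sqrt m}\,G_s(x)&&\text{on }[0,\varepsilon-m^{-1/2}].\end{aligned}\tag{14}$$

*Step 3: proof of (b).* Let $G=G_\eta$ and
$$F=G-(1+\eta)G(\varepsilon)\Gamma,\qquad\bar\Phi(x)=2G(\varepsilon)+\int_x^\varepsilon F,$$
where the formula is also used slightly outside $[0,\varepsilon]$. On $[0,\varepsilon]$ we have $0\le\bar\Phi(x)\le2G(\varepsilon)+\int_x^\varepsilon G$, which gives the claimed size bounds.

Apply (12) to $G$. For the boundary term, use (13) when $x\ge\varepsilon-m^{-1/2}$. For smaller $x$, use (14) and $|\mathcal D\Gamma|\le2/m$. We obtain
$$-\mathcal DF(x)\le-cm^{-2}G(x)+(1+\eta)e^{\eta\varepsilon}(1+o(1))\rho .$$
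By (14), $F\le0$ on $[\varepsilon,\varepsilon+3/m]$. So clipping from above raises $\bar\Phi$ by at most $O(m^{-2}G(\varepsilon))=o(\rho)$. Since $F\to1$ uniformly on $[-2/m,0]$, clipping from below lowers $\bar\Phi$ by at least $(1-\eta)\hat x_-$. Finally, $(1+\eta)e^\eta<1+3\eta$, and (b) follows.

*Step 4: extension to negative values.* Now let $G=G_{-\eta}$. For large $n$, $\log G$ is concave on a fixed neighborhood of $[0,\varepsilon]$. Its maximizer $x_m$ is $O(1/m)$, and $G(x_m)\to1$. Define the nonincreasing function $\tilde G(x)=G(\max(x,x_m))$. We claim that
$$\mathcal D\tilde G(x)\le-cm^{-2}\tilde G(x)\qquad\text{for }x\le\varepsilon.\tag{15}$$

Let $x\ge x_m$. The difference $\tilde G-G$ is nonnegative and vanishes to the right of $x$. So $\mathcal D\tilde G(x)\le\mathcal DG(x)$, and (12) applies.

Let $x<x_m$. For bounded $u$, we have $\tilde G(x_m+u/m)=G(x_m)\big(1-u_+^2/(\sigma^2m)+o(1/m)\big)$. By monotonicity of $\tilde G$,
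$$\begin{aligned}(\mathcal D\tilde G)'(x)&=(1+1/m)\,\mathbb E\tilde G(\hat x)-G(x_m)\\&\ge(1+1/m)\,\mathbb E\tilde G(\hat x_m)-G(x_m)=\frac{G(x_m)}m\Big(1-\frac{\mathbb E\xi_-^2}{\sigma^2}+o(1)\Big)>0 .\end{aligned}$$
Thus $\mathcal D\tilde G(x)\le\mathcal D\tilde G(x_m)$, which proves (15).

*Step 5: proof of (a).* Let
$$F(x)=\tilde G(x)-(1-\eta)G(\varepsilon)\,\Gamma(\max(x,\varepsilon/2)),\qquad\Phi(x)=\int_x^{\varepsilon+3/m}F .$$
Uniformly on $[\varepsilon/2,\varepsilon+3/m]$, we have $-G'=(m\theta+O(1))G$ and
$$G(\varepsilon)\Gamma\le(1+o(1))\,G,\qquad m\theta_*G(\varepsilon)\Gamma\le(1+o(1))(-G').$$
Indeed, (14) gives both inequalities outside $[\varepsilon-m^{-1/2},\varepsilon]$. On that interval, $\Gamma\le1$, $G\ge G(\varepsilon)$ and $\theta=\theta_*+o(1)$.

The first inequality gives $0\le F\le\tilde G$. By Step 2, $e^{m\theta_*x}\Gamma(x)$ is nondecreasing, so $d\Gamma\ge-m\theta_*\Gamma\,dx$ as measures. The second inequality then shows that $F$ is nonincreasing. Hence $\Phi$ is nonnegative, nonincreasing and convex. Since $F$ is bounded, tends to $1$ on $(-\infty,0)$ and tends to $0$ on $(0,\varepsilon]$, we have $\Phi(-g)\to g$.

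Combining (13), (14) and (15) as in Step 3 gives, for $x\in[-g,\varepsilon]$,
$$\mathbb E\Phi(\hat x)\ge\Phi(x)+(1-3\eta)\rho+cm^{-2}\tilde G(x).$$
Moreover, $\Phi\le3\tilde G$ on $[-1-2/m,\varepsilon+3/m]$, and $\tilde G(\hat x)=O(\tilde G(x))$. The shift by $2m^{-3}$ and the factor $1-m^{-3}$ therefore cost only $O(m^{-3})\tilde G(x)$. The last term absorbs this cost, and $\tilde G\ge\Phi/3$ gives (a). ∎

From now on, $\varepsilon$ and $\Lambda$ have their original meaning. Let $\rho_i$ be the value of $\rho$ for player $i$ at level $\varepsilon_i$, and set
$$\rho_*=\sum_{i\in\mathcal I}\frac{\rho_i}{g^i}=(1+o(1))\,\frac{e^{-n\Lambda(\varepsilon)}}n\sum_{i\in\mathcal I}C_i .$$
For tempted players outside $\mathcal I$, we have $\rho_i=o(\rho_*)$.

### D.2 Proof of Proposition 2

*Lifetime.* Let $\Pi(X)=\sum_i\bar\Phi_i(X^i)/g^i$, summed over the tempted players. We claim that, for large $n$,
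$$\mathbb E[\Pi(X_{t+1})+(1-\eta)\kappa_t\mid X_t]\le\Pi(X_t)+(1+4\eta)\rho_* .$$
With the usual caps, this is Lemma 3(b). The lower caps add at most $\sum_iO(e^{-n\Lambda^i(\varepsilon_i/2)})$ to the left side. They apply only if some $X_t^j\le x_0$. In that case, the negative term of Lemma 3(b) for player $j$ has size at least $cm^{-2}e^{-n\Lambda^j(x_0)}$. By (3), it absorbs the addition.

Summing over the rounds before $\tau$ and using $\Pi\ge0$, we get
$$(1-\eta)\,\mathbb P(\tau\le t+j\mid h_t)\le\Pi(X_t)+(1+4\eta)\rho_*\,\mathbb E[\min(\tau-t,j)\mid h_t].\tag{16}$$
If $\mathbb E\tau<\infty$, taking $t=0$ and $j\to\infty$ gives $1-\eta\le o(1)+(1+4\eta)\rho_*\mathbb E\tau$. The test does not depend on $\eta$, so $\mathbb E\tau\ge(1-o(1))/\rho_*$.

*Equilibrium.* Set $X^i\equiv0$ for the players who are not tempted. For every action profile in the support of $w$,
$$(1-\kappa_t)X^i_{t+1}-\kappa_tg^i\le\hat X^i_t .$$
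Indeed, if $\hat X_t^i\ge0$, then $0\le X^i_{t+1}\le\hat X^i_t$. Otherwise $X^i_{t+1}=0$ and $\kappa_tg^i\ge-\hat X^i_t$. It follows that
$$(1-\beta)d^i(A^i_t)+\beta\big[(1-\kappa_t)X^i_{t+1}-\kappa_tg^i\big]\le X^i_t .$$
An action outside the support earns at most $(1-\beta)-\beta g^i\le0$ above $v^i$. Iterating these inequalities shows that no strategy earns more than $v^i+X^i_t$.

Take $\eta=1/4$ and average (16) over $j$ with the weights $(1-\beta)\beta^j$. This gives
$$\mathbb E[\beta^{\tau-t}\mid h_t]\le2\Pi(X_t)+4m\rho_* .$$
By (1), the gain from deviating is at most $X^i_t+2\Pi(X_t)+4m\rho_*$.

Step 3 of the test ensures that every cooperative history falls into one of two cases.

- All tempted players have accounts of at least $x_0/2$. Then $\Pi(X_t)$ is exponentially small, while $X_t^i\le\varepsilon-m^{-2}$.
- All accounts are at most $\varepsilon/2$. Then it suffices that $\Pi(X_t)=o(1)$.

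In both cases the gain is at most $\varepsilon$ for large $n$. Histories after rejection are $0$-good. ∎

### D.3 Proof of Theorem 3

Proposition 2 gives the lower bound on $T_n$. For the upper bound, take any test-then-punish $\varepsilon$-SPNE. Condition on any cooperative history and relabel its date as $0$. Put $W=\lceil m^5\rceil$ and $q=\mathbb P(\tau\le W)$. We prove that
$$q\ge(1-o(1))\,W\rho_*,\tag{17}$$
uniformly over profiles and histories. The right side is exponentially small, so we may assume that $q\le m^{-7}$.

*Step 1: the value of one player.* Fix $i\in\mathcal I$. Let $V_t$ be this player's best continuation payoff at $h_t$, minus $v^i$. It is measurable, being the limit of finite-horizon values. We have $V_\tau=-g$. By (1) and perfection, $-g\le V_t\le\varepsilon$ before $\tau$. On $\{\tau>t\}$, optimality gives
$$V_t\ge(1-\beta)d(A^i_t)+\beta\,\mathbb E[V_{t+1}\mid h_t,A_t^i].$$

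Let $\mathcal G_t=\sigma(A^i_0,\dots,A^i_{t-1})$, and define
$$S_t=\mathbb P(\tau>t\mid\mathcal G_t),\qquad Y_t=\frac{\mathbb E[V_t\mathbf 1\{\tau>t\}\mid\mathcal G_t]}{S_t},\qquad k_t=1-\frac{S_{t+1}}{S_t}.$$
When $S_t=0$, set $Y_t=-g$ and $k_t=0$. Under $\mathbb P$, the actions from round $t$ on are independent of $h_t$. So $S_t$ and $Y_t$ do not change if we also condition on player $i$'s later actions, and $k_t\in[0,1]$. Averaging the optimality inequality given $\mathcal G_{t+1}$ yields, when $S_t>0$,
$$(1-k_t)Y_{t+1}-k_tg\le\hat Y_t:=Y_t+\frac{Y_t-d(A_t^i)}m.\tag{18}$$

*Step 2: the alarms caused by this player.* Call round $t$ *critical* if $k_t>m^{-3}$, and take $\Phi$ from Lemma 3(a). In a critical round, (18), convexity and monotonicity give
$$(1-k_t)\Phi(Y_{t+1})+k_t\Phi(-g)\ge\Phi(\hat Y_t).$$
In any other round, (18) gives $Y_{t+1}\le\hat Y_t+2m^{-3}$. In both cases,
$$(1-k_t)\Phi(Y_{t+1})+k_t\mathbf 1\{k_t>m^{-3}\}\Phi(-g)\ge(1-m^{-3})\,\Phi(\hat Y_t+2m^{-3}).$$
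Set
$$\phi_t=\mathbb E[S_t\Phi(Y_t)],\qquad\zeta_t=\Phi(-g)\sum_{j<t}\mathbb P(\tau=j+1,\ k_j>m^{-3}).$$
Multiply the preceding inequality by $S_t$, take expectations and apply Lemma 3(a). For $t<W$, we obtain
$$\phi_{t+1}+\zeta_{t+1}\ge\phi_t+\zeta_t+cm^{-2}\phi_t+\rho',\qquad\text{where }\rho'=(1-3\eta)(1-q)\rho_i .$$

The sequence $f_t=\phi_t+\zeta_t-\zeta_W$ satisfies $f_t\le\phi_t$, so
$$f_{t+1}\ge f_t+cm^{-2}(f_t)_++\rho'.$$
Let $t_0=W-\lceil m^4\rceil$. If $f_{t_0}\ge0$, then $f_W\ge\rho'(1+cm^{-2})^{m^4-1}$. This tends to infinity because $\rho'=e^{-O(m)}$, contradicting $f_W=\phi_W\le\Phi(-g)$. Hence, for large $n$,
$$0>f_{t_0}\ge-\zeta_W+t_0\rho'.$$
Let $E_i\in\mathcal G_W$ be the event that some round before $W$ is critical for player $i$. We have shown that
$$\mathbb P(\tau\le W,\ E_i)\ge\frac{\zeta_W}{\Phi(-g)}\ge(1-3\eta-o(1))\,\frac{W\rho_i}{g^i}.\tag{19}$$

*Step 3: different players cause different alarms.* On $E_i$, we have $\mathbb P(\tau\le W\mid\mathcal G_W)=1-S_W\ge m^{-3}$. So $\mathbb P(E_i)\le m^3q$. Each $E_i$ depends only on player $i$'s actions, so these events are independent. Bonferroni's inequality gives
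$$q\ge\sum_{i\in\mathcal I}\mathbb P(\tau\le W,\ E_i)-N^2m^6q^2 .$$
The last term is at most $N^2q/m$. Since $\eta$ is arbitrary, (19) implies (17).

*Step 4: conclusion.* Applying (17) to consecutive windows gives
$$\mathbb P(\tau>jW)\le\big(1-(1-o(1))W\rho_*\big)^j\qquad\text{for all }j\ge0 .$$
Thus $\mathbb E\tau\le(1+o(1))/\rho_*$, which proves the formula for $T_n$.

Since $W\rho_*\to0$, the same bound shows that the functions $x\mapsto\mathbb P(\rho_*\tau>x)$ have upper limit at most $e^{-x}$ and a common integrable majorant. If $\mathbb E\tau/T_n\to1$, their integrals over $(0,\infty)$ tend to $1$. They then converge to $e^{-x}$ in $L^1$ and, being monotone, at every $x>0$. This is the exponential limit. ∎
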